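\documentclass[a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ed}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Proximal splitting for dynamical optimal transport]{On the strong convergence and the blow-up of proximal splitting for dynamical optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the Benamou--Brenier algorithm, and the related primal-dual splitting scheme, for quadratic optimal transport between square integrable densities on a Lipschitz domain. We prove a dichotomy. If a positive amount of mass touches the boundary during the transport, no minimizer is square integrable and the primal-dual iterates blow up in $L^2$. Otherwise, and in particular on every convex domain, density and momentum converge strongly in $L^p$ for all $p<2$, outside a set of iterations whose reciprocals are summable. For positive Lipschitz data on a planar rectangle, they converge strongly in $L^2$ along the whole sequence. In this last setting we deduce strong convergence for the mixed finite element schemes of Natale and Todeschi, including the one observed to be unstable, when the number of iterations grows slowly enough with the resolution.
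\end{abstract}

\maketitle

\section{Introduction}

When optimal transport is used to interpolate between two images or two physical fields, the output of the computation is itself a family of densities. One would like these to be close to the exact ones in norm, since weak convergence is compatible with oscillations of fixed amplitude. The interpolation between two densities $\rho_0,\rho_1$ on a domain $D$ is defined by
\begin{equation}\label{eq:intro}
\min_{\rho,m}\left\{\int_0^1\!\!\int_D\frac{|m|^2}{2\rho}\,;\ \partial_t\rho+\mathrm{div}_x\,m=0,\ \rho(0)=\rho_0,\ \rho(1)=\rho_1\right\},
\end{equation}
with no flux through $\partial D$. The standard solvers are the augmented Lagrangian algorithm of Benamou and Brenier \cite{BB} and the proximal splitting methods considered by Papadakis, Peyr\'e and Oudet \cite{PPO}. They alternate between a Poisson problem in space-time and a pointwise projection, and they are naturally posed in $L^2$.

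The convergence of the Benamou--Brenier algorithm in this setting was studied by Guittet \cite{Gui} for regular positive data, and by Hug, Maitre and Papadakis \cite{HMP} for $L^2$ data supported inside a convex domain. The main step is to construct a saddle point in $L^2$. The theory of nonexpansive maps then gives weak convergence of the density and the momentum. It cannot give more, since the proximal point and Douglas--Rachford methods may fail to converge strongly \cite{Gul,BC}. The action does not provide compactness either. It is not strictly convex, and an oscillation of wavelength $\ell$ and amplitude of order one can be added to the density at a cost of order $\ell^2$. To the best of our knowledge, convergence of the density in norm has not been proved for the unmodified algorithms, even for smooth data.

At the discrete level, Lavenant \cite{Lav} proved weak convergence of minimizers under mesh refinement, and rates for the cost and the potential were obtained in \cite{NT2,IL}. Natale and Todeschi \cite{NT} discretized the Hilbert space formulation by mixed finite elements and solved it with the primal-dual scheme of \cite{PCBC}. Their experiments raise two questions. First, some choices of spaces produce strongly oscillating densities, and weak convergence does not tell whether the iteration itself can generate such oscillations. Second, they run the method on a non-convex polygon, where mass concentrates and the existence of a saddle point is not guaranteed. Transport around obstacles has been studied in \cite{CJ,Cav}, where the issue is the existence of optimal maps.

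\subsection{Contributions and structure of the paper}

We address both questions for arbitrary $L^2$ data on a Lipschitz domain in any dimension $d\geq2$. We show that a saddle point exists if and only if almost no particle touches $\partial D$, and that otherwise the iterates blow up (Theorem \ref{th:dichotomy}). The reason is that almost every particle which reaches the boundary does so at a focal point of the flow, where the density fails to be square integrable.

When a saddle point exists, we prove that density and momentum converge strongly in $L^p$, $p<2$, outside a set $\cN$ of iterations with $\sum_{k\in\cN}1/k<\infty$ (Theorem \ref{th:Lp}). In particular the averaged iterates converge strongly. For positive Lipschitz data on a planar rectangle, which covers the first test of \cite{NT}, we obtain $L^2$ convergence with no exceptional set (Theorem \ref{th:L2}). In this case all the finite element pairs of \cite{NT}, with mesh size $h$ and time step $\tau$, converge strongly if the iteration is stopped at $1\ll k\ll(h+\tau)^{-1/3}$ (Theorem \ref{th:fem}).

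The proof of strong convergence rests on two estimates which meet at the same scale. In $k$ steps the algorithm cannot create oscillations of wavelength much smaller than $k^{-1/2}$. On the other hand, its residual is typically $o(k^{-1/2})$, and this rules out oscillations at all the remaining wavelengths. The first estimate is obtained by deforming the whole sequence of iterates by a diffeomorphism. For minimizers, comparisons of this kind are a known source of regularity \cite{Bre,San}.

The notation is fixed in Section \ref{sec:notation}. Section \ref{sec:hilbert} describes the algorithm and states the main results. Contact with the boundary is treated in Section \ref{sec:contact}, strong convergence in Section \ref{sec:strong}, and finite elements in Section \ref{sec:fem}. The proof of Theorem \ref{th:L2} is given in the appendix.

\section{Notation}\label{sec:notation}

The domain $D\subset\R^d$, $d\ge2$, is the closure of a bounded connected Lipschitz open set $D^\circ$, and $\Omega=[0,1]\times D$. The length $d_D(x,y)$ of a shortest path from $x$ to $y$ in $D$ is comparable to $|x-y|$. The data $\rho_0,\rho_1\in L^2(D)$ are probability densities.

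We write $\nabla$ for the space-time gradient and $\nabla_x$ for the spatial one. The norm and the inner product of $L^2$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. We set $H=L^2(\Omega;\R^{d+1})$ and denote by $\cG=\nabla H^1(\Omega)$ the closed subspace of gradients. The projection onto a closed convex set $S\subset H$ is $P_S$. Constants $c,C>0$ may depend on the domain, the data, the parameters of the algorithm and its starting point, but never on the iteration index.

\section{Hilbert space setting and proximal splitting}\label{sec:hilbert}

For a measure $\sigma=(\rho,m)$ on $\Omega$, let $\cA(\sigma)=\frac12\int|\mathrm{d}m/\mathrm{d}\rho|^2\ed\rho$ if $\rho\ge0$ and $m\ll\rho$, and $\cA(\sigma)=+\infty$ otherwise. Problem \eqref{eq:intro} consists in minimizing $\cA$ under the constraint
\begin{equation}\label{eq:CE}
\int_\Omega\nabla\psi\cdot\mathrm{d}\sigma=\int_D\psi(1,\cdot)\rho_1-\int_D\psi(0,\cdot)\rho_0\qquad\text{for all smooth }\psi.
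\end{equation}
We call a probability measure $\mathbf P$ on constant speed shortest paths $\gamma:[0,1]\to D$ \emph{optimal} if the law of $(\gamma(0),\gamma(1))$ is an optimal coupling of $\rho_0$ and $\rho_1$ for the cost $d_D^2/2$. The superposition principle \cite[Theorem 8.2.1]{AGS} represents any solution of \eqref{eq:CE} with finite action as an average of paths with the same mean action. Hence the minimum $W$ in \eqref{eq:intro} is the optimal coupling cost, and the minimizers are the measures
\[
q\longmapsto\int\!\!\int_0^1q(t,\gamma(t))\cdot(1,\dot\gamma(t))\ed t\ed\mathbf P(\gamma),\qquad\mathbf P\text{ optimal}.
\]
We say that there is \emph{contact} if, for some optimal $\mathbf P$, the paths which meet $\partial D$ at a time in $(0,1)$ have positive measure. We will see that this does not depend on $\mathbf P$. There is no contact if $D$ is convex.

Let $\cC$ be the set of $\sigma\in H$ satisfying \eqref{eq:CE}. It is a translate of $\cG^\perp$. Let
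\[
\cK=\{q=(a,b)\in H\,;\ a+|b|^2/2\le0\text{ a.e.}\},
\]
so that $\cA(\sigma)=\sup_{q\in\cK}\ip{q}{\sigma}$ on $H$. A \emph{saddle point} of $\ip{q}{\sigma}$ on $\cC\times\cK$ is a pair with $\sigma\in\cC$, $q\in\cK\cap\cG$ and $\ip{q}{\sigma}=\cA(\sigma)$.

\subsection{The algorithm}

Fix $\tau_1,\tau_2>0$ with $\tau_1\tau_2\le1$, and any $z^0=(\sigma^0,q^0)\in H^2$. The iterates $z^k=(\sigma^k,q^k)$ are defined by
\begin{equation}\label{eq:PS}
\sigma^k=P_\cC(\sigma^{k-1}-\tau_1q^{k-1}),\qquad
q^k=P_\cK\big(q^{k-1}+\tau_2(2\sigma^k-\sigma^{k-1})\big).
\end{equation}
We write $\sigma^k=(\rho^k,m^k)$ and $q^k=(a^k,b^k)$. The fixed points of \eqref{eq:PS} are exactly the saddle points. The multipliers of the two projections are
\[
p^k=q^{k-1}+\frac{\sigma^k-\sigma^{k-1}}{\tau_1},\qquad
\mu^k=2\sigma^k-\sigma^{k-1}-\frac{q^k-q^{k-1}}{\tau_2}.
\]
We have $p^k\in\cG$, and $\mu^k$ is normal to $\cK$ at $q^k$, that is,
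\begin{equation}\label{eq:normal}
\mu^k=\varrho^k\,(1,b^k),\qquad\varrho^k\ge0,\qquad\varrho^k\,(a^k+|b^k|^2/2)=0.
\end{equation}

\begin{remark}
If $\tau_1\tau_2=1$, the variable $w^k=\mu^k+\tau_1q^k$ satisfies $q^k=P_\cK(w^k/\tau_1)$ and $w^{k+1}=P_\cC(\mu^k-\tau_1q^k)+\tau_1q^k$. This is the Benamou--Brenier algorithm with penalty $\tau_1$, and $\mu^k$ is its density-momentum variable. When a saddle point exists we have $\|\mu^k-\sigma^k\|\to0$ by \eqref{eq:res} below, so our convergence results also hold for $\mu^k$.
\end{remark}

As observed in \cite{HY}, the scheme is a proximal point method. Namely,
\begin{equation}\label{eq:lin}
M(z^{k-1}-z^k)=(q^k-p^k,\ \mu^k-\sigma^k),\qquad
M=\begin{pmatrix}1/\tau_1&-1\\-1&1/\tau_2\end{pmatrix}\ge0.
\end{equation}
Set $\|z\|_M^2=\ip{Mz}{z}$. If $\Delta$ denotes the difference between two sequences $(\sigma^k,q^k,p^k,\mu^k)$ satisfying the linear relation \eqref{eq:lin}, then
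\begin{gather}
\|\Delta z^{k-1}\|_M^2-\|\Delta z^k\|_M^2-\|\Delta z^k-\Delta z^{k-1}\|_M^2
=2\ip{\Delta\mu^k}{\Delta q^k}-2\ip{\Delta p^k}{\Delta\sigma^k},\label{eq:energy}\\
\|\Delta\sigma^k-\tau_1\Delta p^k\|=\|\Delta\sigma^{k-1}-\tau_1\Delta q^{k-1}\|\le\sqrt{\tau_1}\,\|\Delta z^{k-1}\|_M.\label{eq:step1}
\end{gather}
Both relations hold pointwise, hence on any subset of $\Omega$. For two runs of \eqref{eq:PS} we have $\Delta\mu^k\cdot\Delta q^k\ge0$ a.e.\ and $\ip{\Delta p^k}{\Delta\sigma^k}=0$. The iteration is therefore firmly nonexpansive for $\|\cdot\|_M$, and
\begin{equation}\label{eq:lip}
\|\Delta z^k\|_M\le\|\Delta z^{k-1}\|_M,\qquad\|\Delta z^k\|\le C\|\Delta z^{k-1}\|_M.
\end{equation}
The second bound is clear if $\tau_1\tau_2<1$. If $\tau_1\tau_2=1$, it holds because $z^k$ is a Lipschitz function of $\sigma^{k-1}-\tau_1q^{k-1}$.

\subsection{Convergence and blow-up}

The following statements hold for every $z^0\in H^2$ and all parameters with $\tau_1\tau_2\le1$.

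\begin{theorem}\label{th:dichotomy}
Let $\rho_0,\rho_1\in L^2(D)$.
\begin{enumerate}
\item If there is no contact, problem \eqref{eq:intro} has a unique minimizer $\sigma^*=(\rho^*,m^*)$. It belongs to $H$, it is the first component of a saddle point, and $(z^k)$ is bounded.
\item If there is contact, no minimizer has its density in $L^2(\Omega)$, there is no saddle point, and $\|z^k\|\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:Lp}
Let $\rho_0,\rho_1\in L^2(D)$ and suppose that there is no contact. There is a set $\cN\subset\mathbb N$ with $\sum_{k\in\cN}1/k<\infty$ such that, for all $1\le p<2$,
\[
\|\sigma^k-\sigma^*\|_{L^p(\Omega)}\to0\qquad\text{as }k\to\infty,\ k\notin\cN.
\]
In particular $\frac1n\sum_{k=1}^n\|\sigma^k-\sigma^*\|_{L^p(\Omega)}\to0$.
\end{theorem}

\begin{theorem}\label{th:L2}
Let $D\subset\R^2$ be a rectangle, and let $\rho_0,\rho_1$ be Lipschitz and strictly positive on $D$. Then $\|\sigma^k-\sigma^*\|_{L^2(\Omega)}\to0$ as $k\to\infty$.
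\end{theorem}

We do not know whether one can always take $p=2$ or $\cN=\emptyset$ in Theorem \ref{th:Lp}. The proofs give no rate, and we do not claim that $q^k$ converges in norm.

\begin{remark}[Convexity]
The iterates are bounded for all smooth positive data if and only if $D$ is convex. Indeed, a non-convex $D$ contains two balls $B,B'$ such that every segment from $B$ to $B'$ leaves $D$. If $\rho_0(B)$ and $\rho_1(B')$ exceed $1/2$, every coupling charges $B\times B'$, and there is contact.
\end{remark}

\begin{remark}[The exponent in the case of contact]
Let $D$ be the part of $[-3,3]^2$ with polar angle in $[0,3\pi/2]$. Let $\rho_0$ and $\rho_1$ be equal to $c/|x|$ on the parts of $\{1<|x|<2\}$ with angle in $(0,\pi/8)$ and in $(11\pi/8,3\pi/2)$, respectively, and to zero elsewhere. All the mass goes through the origin. It is optimal to send radius $r$ to radius $3-r$ and to add $11\pi/8$ to the angle. The resulting density is at most $c/|x|$, so it lies in $L^p(\Omega)$ for all $p<2$. Thus $2$ is the smallest exponent that contact excludes.
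\end{remark}

\section{Contact with the boundary}\label{sec:contact}

By Kantorovich duality \cite[Theorem 5.10]{Vil}, there are Lipschitz functions on $D$ with
\[
\phi_0(x)=\max_y\Big\{\phi_1(y)-\frac{d_D^2(x,y)}2\Big\},\qquad
\phi_1(y)=\min_x\Big\{\phi_0(x)+\frac{d_D^2(x,y)}2\Big\},
\]
and $\int\phi_1\rho_1-\int\phi_0\rho_0=W$. A path in $D$ is \emph{calibrated} if $\phi_1(\gamma(1))-\phi_0(\gamma(0))=\frac12\int_0^1|\dot\gamma|^2$. Such a path is a constant speed shortest path, so it has constant velocity on each time interval spent in $D^\circ$. A calibrated path starts from every point, and every optimal $\mathbf P$ is concentrated on calibrated paths.

Let $\gamma$ be calibrated with $\gamma(0)=x\in D^\circ$. For $s$ small and $x'$ close to $x$, replacing $\gamma|_{[0,s]}$ by the segment from $x'$ to $\gamma(s)$ gives
\[
\phi_0(x')\ge\phi_0(x)+\dot\gamma(0)\cdot(x'-x)-\frac{|x'-x|^2}{2s}.
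\]
Here $s$ can be chosen locally uniformly in $x$. Hence $\phi_0$ is locally semiconvex in $D^\circ$, and $\dot\gamma(0)=v_0(x):=\nabla_x\phi_0(x)$ wherever $\phi_0$ is differentiable. By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, for a.e.\ $x$,
\begin{equation}\label{eq:alex}
\partial\phi_0(x')=v_0(x)+\nabla_x^2\phi_0(x)(x'-x)+o(|x'-x|).
\end{equation}
Consequently $D^\circ$ is, up to a null set, a countable union of Borel sets on each of which $v_0$ and $\nabla_x^2\phi_0$ coincide with a $C^1$ field and its derivative. Set
\[
X_t(x)=x+tv_0(x),\qquad J_t(x)=\det(I+t\nabla_x^2\phi_0(x)),
\]
and let $t_*(x)\in(0,\infty]$ be the first time at which $X_t(x)\in\partial D$. Every calibrated path from $x$ equals $X_t(x)$ up to time $\min(t_*(x),1)$. So there is contact if and only if $\rho_0(\{t_*<1\})>0$.

For any minimizer, $\rho(t)$ dominates the image under $X_t$ of $\rho_0$ restricted to $\{t_*\ge t\}$. Whenever $\rho(t)$ is absolutely continuous, the area formula therefore gives
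\begin{equation}\label{eq:jac}
\rho(t,X_t(x))\,|J_t(x)|\ge\rho_0(x)\qquad\text{for $\rho_0$-a.e.\ $x$ with }t_*(x)\ge t.
\end{equation}

\begin{lemma}[Focusing]\label{lem:focus}
For a.e.\ $x$ with $t_*(x)<1$ we have $J_{t_*(x)}(x)=0$.
\end{lemma}

\begin{proof}
Write $t_*=t_*(x)$, $v_0=v_0(x)$ and $y=X_{t_*}(x)$. Near $y$, the set $D$ is the epigraph of a Lipschitz function $f$. We first show that if $f$ is differentiable at the point corresponding to $y$, then $v_0$ is tangent to $\partial D$.

Let $n$ be the inner normal at $y$, and let $\gamma$ be a calibrated path from $x$. For small $s>0$ we have $\gamma(t_*-s)=y-sv_0$ and $\gamma(t_*+s)=y+sw_s$, with $|w_s|\le|v_0|$. Both points lie in $D$, so $n\cdot v_0\le0$ and $n\cdot w_s\ge-o(1)$. The segment joining them is at most $o(s)$ below the graph of $f$. Raising it vertically by $o(s)$, we get
\[
2s|v_0|=d_D(\gamma(t_*-s),\gamma(t_*+s))\le s|v_0+w_s|+o(s).
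\]
This forces $w_s\to v_0$, and so $n\cdot v_0=0$.

Now consider the points $x$ with $t_*(x)<1$ and $J_{t_*(x)}(x)\ne0$. After a countable decomposition, we may assume that $v_0$ is $C^1$, that the contact points lie in a single boundary chart, and that the points $(t_*(x),x)$ lie in an open set on which $(t,x)\mapsto(t,X_t(x))$ is a diffeomorphism. Write the inverse as $(t,y)\mapsto(t,\xi(t,y))$. The differential of $\xi$ annihilates $(1,v_0(x))$. Hence each of our points $x$ is the image, under the locally Lipschitz map
\[
\R\times\R^{d-1}\ni(t,y')\longmapsto\xi(t,y',f(y'))\in\R^d,
\]
either of a point where $f$ is not differentiable or of a point where this map has zero Jacobian. By Rademacher's theorem and the area formula, these images form a null set.
\end{proof}

Define the Hopf--Lax function
\begin{equation}\label{eq:HL}
\phi(t,y)=\min_{x\in D}\Big\{\phi_0(x)+\frac{d_D^2(x,y)}{2t}\Big\},\qquad\phi(0,\cdot)=\phi_0.
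\end{equation}
Minimizers satisfy $d_D(x,y)\le Ct$, so $\phi$ is Lipschitz on $\Omega$. At interior points we have $\phi(t+s,y+sw)\le\phi(t,y)+s|w|^2/2$ for small $s>0$. Thus $q^*:=\nabla\phi\in\cK\cap\cG$, and $\ip{q^*}{\sigma}=W$ for every $\sigma\in\cC$. We set $v=\nabla_x\phi$. If $\gamma$ is calibrated, $\gamma(0)$ is a minimizer in \eqref{eq:HL} at $(t,\gamma(t))$.

Call $x_0\in D^\circ$ \emph{free} if $\phi_0$ is differentiable at $x_0$ and $t_*(x_0)>1$. If there is no contact, $\rho_0$-a.e.\ point is free, because $\rho_1(\partial D)=0$.

\begin{lemma}\label{lem:free}
If $x_0$ is free, then $\phi_0+|\cdot|^2/2$ is convex near $x_0$. Moreover $x_0$ is the only minimizer in \eqref{eq:HL} at $(t,X_t(x_0))$, for $0<t<1$.
\end{lemma}

\begin{proof}
The only maximizer in the formula for $\phi_0(x_0)$ is $X_1(x_0)$. For $x$ near $x_0$ the maximum can therefore be restricted to $y$ near $X_1(x_0)$, where $d_D(x,y)=|x-y|$. So $\phi_0+|\cdot|^2/2$ is locally a supremum of affine functions.

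Given a minimizer $x$ at $(t,X_t(x_0))$, follow a shortest path from $x$ to $X_t(x_0)$ during $[0,t]$, and then $s\mapsto X_s(x_0)$. The resulting path is calibrated. Its velocity cannot change in $D^\circ$, so it equals $X_s(x_0)$ for all $s$, and $x=x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dichotomy}]
Suppose that there is no contact. The only optimal $\mathbf P$ is the image of $\rho_0$ under $x\mapsto X_\cdot(x)$, so the minimizer is unique. We follow McCann's computation \cite{McC}. By Lemma \ref{lem:free}, $I+\nabla_x^2\phi_0\ge0$ at $\rho_0$-a.e.\ point, and $X_t$ is injective on the free points for $t<1$. Hence $t\mapsto1/J_t$ is convex and $\rho^*(t,X_t)J_t=\rho_0$. Using \eqref{eq:jac} at $t=1$,
\[
\int_D\rho^*(t)^2=\int\frac{\rho_0^2}{J_t}\le(1-t)\int\rho_0^2+t\int\rho_1(X_1)\rho_0=(1-t)\int\rho_0^2+t\int\rho_1^2.
\]
Velocities are bounded, so $\sigma^*\in H$. Since $\ip{q^*}{\sigma^*}=W=\cA(\sigma^*)$, the pair $z^*=(\sigma^*,q^*)$ is a saddle point, and $m^*=\rho^*v$. The iterates are bounded by \eqref{eq:lip}.

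Suppose now that there is contact. If a minimizer had $\rho\in L^2(\Omega)$, then \eqref{eq:jac} would give
\[
\int_\Omega\rho^2=\int\!\!\int_0^1\rho(t,\gamma(t))\ed t\ed\mathbf P\ge\int_{\{t_*<1\}}\rho_0(x)^2\int_0^{t_*(x)}\frac{\mathrm{d}t}{|J_t(x)|}\ed x.
\]
The inner integral is infinite, because $J_t(x)$ is a polynomial in $t$ which vanishes at $t_*(x)$ by Lemma \ref{lem:focus}. This is a contradiction.

Next, suppose that $(\sigma,\nabla\psi)$ is a saddle point. Let $x,y\in D^\circ$ be Lebesgue points of the traces $\psi(0,\cdot)$ and $\psi(1,\cdot)$, and let $\gamma$ be a Lipschitz path from $x$ to $y$ in $D^\circ$. Since $\nabla\psi\in\cK$, the time derivative of $\psi(t,\gamma(t)+w)$ is at most $|\dot\gamma|^2/2$ for a.e.\ small $w$. Integrating in time and averaging over $w$ in a shrinking ball gives $\psi(1,y)-\psi(0,x)\le\frac12\int|\dot\gamma|^2$. A shortest path can be pushed into $D^\circ$, along a smooth field pointing strictly inwards, with an arbitrarily small increase in length. Hence $\psi(1,y)-\psi(0,x)\le d_D^2(x,y)/2$. Integrating against an optimal coupling yields $\cA(\sigma)=\ip{\nabla\psi}{\sigma}\le W$. So $\sigma\in H$ is a minimizer, which we have excluded.

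The iteration thus induces a firmly nonexpansive map on the Hilbert space $H^2/\ker M$, and by \eqref{eq:lip} this map has no fixed point. All orbits of such a map tend to infinity in norm \cite[Corollary 2.2]{BBR}.
\end{proof}

\section{Regularity of the iterates and strong convergence}\label{sec:strong}

In this section there is no contact. For $k\geq1$ set
\[
g_k=\ip{\sigma^*}{q^*-q^k},\qquad g_k'=\ip{\mu^k}{q^k-q^*},\qquad
\varepsilon_k^2=\|z^k-z^{k-1}\|^2+g_k+g_k'.
\]
We have $g_k\ge0$, and \eqref{eq:normal} gives $g_k'\ge\frac12\int\varrho^k|b^k-v|^2$. We apply \eqref{eq:energy} to $z^k-z^*$, and \eqref{eq:lip} to $z^{k+1}-z^k$. Together with \eqref{eq:lin}, this yields
\begin{equation}\label{eq:res}
\sum_k\varepsilon_k^2<\infty,\qquad
\|\mu^k-\sigma^k\|^2+\|q^k-p^k\|^2+\int_\Omega\varrho^k|b^k-v|^2\le C\varepsilon_k^2.
\end{equation}
Choose $\omega_k\downarrow0$ with $\sum\varepsilon_k^2/\omega_k<\infty$, and let $\cN=\{k\,;\,k\varepsilon_k^2>\omega_k\}$. Then
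\begin{equation}\label{eq:N}
\sum_{k\in\cN}\frac1k<\infty,\qquad\sqrt k\,\varepsilon_k\to0\quad\text{along }k\notin\cN.
\end{equation}
In particular $\cN$ has density zero.

\subsection{Small scales}

\begin{proposition}\label{prop:reg}
Let $U$ be a compact subset of the interior of $\Omega$. There is $C_U$ such that, for every $\eta>0$,
\[
\limsup_{k\to\infty}\ \sup_{|y|\le\eta/\sqrt k}\|\sigma^k(\cdot,\cdot+y)-\sigma^k\|_{L^2(U)}\le C_U\,\eta.
\]
\end{proposition}

\begin{proof}
Take a smooth cutoff $\chi$, equal to one near $U$ and supported in the interior of $\Omega$, and a unit vector $e\in\R^d$. All estimates will be uniform in $e$. For fixed $t$, let $s\mapsto\theta_s(t,\cdot)$ be the flow of the field $\chi(t,\cdot)e$. Then $\Theta_s(t,x)=(t,\theta_s(t,x))$ is a group of diffeomorphisms of $\Omega$, equal to the identity near $\partial\Omega$. Denote by $\Theta_s'$ the Jacobian matrix, and define operators on $H$ by
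\[
(S_s\sigma)\circ\Theta_s=\frac{\Theta_s'\,\sigma}{\det\Theta_s'},\qquad(R_sq)\circ\Theta_s=(\Theta_s')^{-T}q.
\]
Changes of variables show that, for $|s|\le1$,
\[
S_s\cC=\cC,\qquad R_s\cG=\cG,\qquad\ip{S_s\sigma}{R_sq}=\ip{\sigma}{q},\qquad\|S_s-R_s\|_{H\to H}\le C|s|.
\]
Fix $0<s\leq1$, and let $\Delta$ denote the difference between $(S_s\sigma^k,R_sq^k,R_sp^k,S_s\mu^k)$ and $(\sigma^k,q^k,p^k,\mu^k)$. The first two properties give
\begin{equation}\label{eq:orth}
\ip{\Delta p^k}{\Delta\sigma^k}=0.
\end{equation}
The third gives
\[
\ip{\Delta\mu^k}{\Delta q^k}=2\ip{\mu^k}{q^k}-\ip{S_s\mu^k}{q^k}-\ip{S_{-s}\mu^k}{q^k}.
\]
Define $\beta_s$ by $(1,\beta_s)=\Theta_s'(1,b^k)$. By \eqref{eq:normal}, and since $q^k\in\cK$,
\[
\ip{\mu^k}{q^k}=\frac12\int\varrho^k|b^k|^2,\qquad
\ip{S_{\pm s}\mu^k}{q^k}=\int\varrho^k\,(q^k\circ\Theta_{\pm s})\cdot(1,\beta_{\pm s})\le\frac12\int\varrho^k|\beta_{\pm s}|^2.
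\]
The terms of first order in $s$ cancel in $|\beta_s|^2+|\beta_{-s}|^2-2|b^k|^2$, which is therefore at most $Cs^2(1+|b^k|^2)$. As $\mu^k$ and $q^k$ are bounded in $H$, we obtain
\begin{equation}\label{eq:almost}
\ip{\Delta\mu^k}{\Delta q^k}\ge-Cs^2.
\end{equation}

Let $E_k=\|\Delta z^k\|_M$. By \eqref{eq:orth} and \eqref{eq:res}, the cross term in $E_k^2$ satisfies $|\ip{\Delta\sigma^k}{\Delta q^k}|\le C\varepsilon_k\|\Delta\sigma^k\|$. Hence $\|\Delta z^k\|\le C(E_k+\varepsilon_k)$, also when $\tau_1\tau_2=1$. By the bound on $S_s-R_s$, the deformed sequence satisfies \eqref{eq:lin} up to an error of norm at most $Cs\varepsilon_k$. Including this error in \eqref{eq:energy}, and using \eqref{eq:orth} and \eqref{eq:almost}, we find
\[
E_k^2\le E_{k-1}^2+Cs^2+Cs\,\varepsilon_k(E_k+\varepsilon_k).
\]
Since $\sum_{j\le k}\varepsilon_j\le C\sqrt k$, summation gives
\[
\max_{j\le k}E_j^2\le E_0^2+Cks^2+Cs\sqrt k\max_{j\le k}E_j+Cs.
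\]
Therefore $\|S_s\sigma^k-\sigma^k\|\le C(s\sqrt k+E_0+\sqrt s+\varepsilon_k)$. Finally, $E_0\to0$ as $s\to0$, and $S_s\sigma^k(t,x)=\sigma^k(t,x-se)$ on $U$ for small $s$.
\end{proof}

\subsection{Large scales}

We will test the continuity equation with functions transported by the optimal flow. The next lemma provides them.

\begin{lemma}\label{lem:tube}
Let $x_0$ be free and $t_1<1$. There are a tube
\[
V=\{(t,y)\,;\ 0\le t\le t_1,\ |y-X_t(x_0)|\le r_0\}\subset[0,1]\times D^\circ,
\]
open balls $B_0\subset B\Subset D^\circ$ centered at $x_0$, and a Lipschitz map $Y:V\to B$ such that:
\begin{enumerate}
\item $\partial_tY+(v\cdot\nabla_x)Y=0$ a.e., and $y\in Y(t,y)+t\,\partial\phi_0(Y(t,y))$;
\item $Y(t,y)\in B_0$ implies $|y-X_t(x_0)|\le r_0/2$;
\item $Y(t,X_t(x))=x$ if $x\in B_0$ and $\phi_0$ is differentiable at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $B$ of radius $R$ so small that $\phi_0+|\cdot|^2/2$ is convex on $B$, and that the closed $R$-neighbourhood of the segment $[x_0,X_1(x_0)]$ lies in $D^\circ$. By Lemma \ref{lem:free} and compactness, for $r_0<R$ small enough all minimizers $x$ in \eqref{eq:HL} at points $(t,y)\in V$ lie in $B$. There $d_D(\cdot,y)$ is the Euclidean distance, so $y\in x+t\,\partial\phi_0(x)$. For two such minimizers, the monotonicity of $I+\partial\phi_0$ gives
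\[
(1-t_1)|x-x'|\le|y-y'|+C|t-t'|.
\]
So the minimizer $Y(t,y)$ is unique and Lipschitz, with $Y(0,y)=y$. Where $\phi$ is differentiable, $v=(y-Y)/t$. The point $Y(t,y)$ remains a minimizer along the segment from $(0,Y(t,y))$ to $(t,y)$, which proves (1). Since $\partial\phi_0(x)\to v_0(x_0)$ as $x\to x_0$, properties (2) and (3) hold for $B_0$ small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:Lp}]
All limits are taken along $k\notin\cN$. Set $u_k=\rho^k-\rho^*$ and $e_k=m^k-\rho^kv$. Since $v$ is bounded, \eqref{eq:normal}, \eqref{eq:res} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:split}
\sigma^k-\sigma^*=u_k\,(1,v)+(0,e_k),\qquad\|e_k\|_{L^1}\le C\varepsilon_k.
\end{equation}
Fix a free point $x_0$ and $0<t_0<t_1<1$, and apply Lemma \ref{lem:tube}. For $f\in C_c^\infty(B_0)$, the function $f\circ Y$, extended by zero, is Lipschitz on $[0,t_1]\times D$. As $\sigma^k-\sigma^*\in\cG^\perp$, for a.e.\ $t\le t_1$ and all such $f$,
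\[
\Big|\int f(Y(t,y))\,u_k(t,y)\ed y\Big|=\Big|\int_0^t\!\!\int\nabla_x(f\circ Y)\cdot e_k\Big|\le C\varepsilon_k\|\nabla_x f\|_{L^\infty}.
\]
Let $\kappa_r$ be a standard mollifier supported in the ball of radius $r$, and let $B_1\subset B_0$ be a closed ball centered at $x_0$. By duality, for small $r$,
\begin{equation}\label{eq:large}
\int_{B_1}|F_k(t,x)|\ed x\le\frac{C\varepsilon_k}r,\qquad
F_k(t,x):=\int\kappa_r(x-Y(t,y))\,u_k(t,y)\ed y.
\end{equation}

For $L\in\mathbb N$, let $G_L$ be the set of differentiability points $x\in B_1$ such that $|w-v_0(x)|\le L|x'-x|$ for all $x'\in B$ and $w\in\partial\phi_0(x')$. By \eqref{eq:alex}, these sets cover $B_1$ up to a null set. On $G_L$ the map $X_t$ is bi-Lipschitz, uniformly in $t\le t_1$.

For $x\in G_L$, the kernel $y\mapsto\kappa_r(x-Y(t,y))$ is at most $Cr^{-d}$. By Lemma \ref{lem:tube}(1) it is supported in $|y-X_t(x)|\le(1+L)r$. Its integral is at least $c>0$, because $Y$ is Lipschitz and $Y(t,X_t(x))=x$. Consequently
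\[
c\,|u_k(t,X_t(x))|\le|F_k(t,x)|+\frac C{r^d}\int_{|y|\le(1+L)r}|u_k(t,X_t(x)+y)-u_k(t,X_t(x))|\ed y.
\]
We integrate over $[t_0,t_1]\times G_L$. With $Z=\{(t,X_t(x))\,;\,t_0\le t\le t_1,\ x\in G_L\}$, which is relatively compact in the interior of $\Omega$, estimate \eqref{eq:large} gives
\[
\int_Z|u_k|\le C_Z\Big(\frac{\varepsilon_k}r+\sup_{|y|\le(1+L)r}\|u_k(\cdot,\cdot+y)-u_k\|_{L^2(Z)}\Big).
\]
Take $r=\eta/\sqrt k$. The first term tends to zero by \eqref{eq:N}. By Proposition \ref{prop:reg}, the upper limit of the second is $O(\eta)$. Since $\eta$ is arbitrary, $u_k\to0$ in $L^1(Z)$.

Countably many sets of the form $Z$ carry all the mass of $\rho^*$. Given $\alpha>0$, take a finite union $Z'$ of them with $\int_{\Omega\setminus Z'}\rho^*<\alpha$. Both $\rho^k$ and $\rho^*$ have integral one over $\Omega$, and the negative part of $\rho^k$ tends to zero in $L^2$ by \eqref{eq:res}. Hence $\limsup\int_{\Omega\setminus Z'}|\rho^k|\le\alpha$. This proves that $u_k\to0$ in $L^1(\Omega)$, and \eqref{eq:split} gives $\sigma^k\to\sigma^*$ in $L^1(\Omega)$. The $L^2$ bound extends this to all $p<2$. The last assertion follows because $\cN$ has density zero.
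\end{proof}

\section{Mixed finite element discretization}\label{sec:fem}

Let $D$ be a polytope, $d\in\{2,3\}$. We use the spaces of \cite{NT}, on the product of a time grid of size $\tau$ and a quasiuniform, shape-regular mesh of size $h$. The density is continuous and piecewise linear in time, and piecewise constant in space. The momentum is piecewise constant in time, with values in the lowest order Raviart--Thomas or Brezzi--Douglas--Marini space. The set $\cC_{h,\tau}$ consists of those fields which satisfy \eqref{eq:CE} with $\rho_0,\rho_1$ replaced by their cell averages. The set $\cK_{h,\tau}$ consists of the elements of $\cK$ which are piecewise constant in time and piecewise polynomial in space, of a fixed order $0$ or $1$.

Let $z^k_{h,\tau}=(\sigma^k_{h,\tau},q^k_{h,\tau})$ be defined by \eqref{eq:PS} with the exact $L^2$ projections onto $\cC_{h,\tau}$ and $\cK_{h,\tau}$. We start both the discrete and the continuous iteration from zero.

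\begin{theorem}\label{th:fem}
The following holds for each of these choices of spaces.
\begin{enumerate}
\item Under the assumptions of Theorem \ref{th:Lp}, for $1\le p<2$,
\[
\lim_{k\to\infty,\ k\notin\cN}\ \lim_{h,\tau\to0}\|\sigma^k_{h,\tau}-\sigma^*\|_{L^p(\Omega)}=0.
\]
\item Under the assumptions of Theorem \ref{th:L2}, $\sigma^k_{h,\tau}\to\sigma^*$ in $L^2(\Omega)$ whenever $k\to\infty$ and $k^3(h+\tau)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Differences of elements of $\cC_{h,\tau}$ belong to $\cG^\perp$. Hence $P_{\cC_{h,\tau}}=P_{\cC_{h,\tau}}\circ P_\cC$, and
\[
\|P_{\cC_{h,\tau}}w-P_\cC w\|=\mathrm{dist}(P_\cC w,\cC_{h,\tau}).
\]
Let $\Pi_0$ be the average over space-time cells. The projections onto $\cK$ and $\cK_{h,\tau}$ agree on piecewise constant fields, so $\|P_{\cK_{h,\tau}}\xi-P_\cK\xi\|\le2\|\xi-\Pi_0\xi\|$. The discrete iteration satisfies \eqref{eq:lip} with the same constant. Adding up the errors committed at each step, we get
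\begin{equation}\label{eq:galerkin}
\|z^k_{h,\tau}-z^k\|\le C\sum_{j=1}^k\Big(\mathrm{dist}(\sigma^j,\cC_{h,\tau})+\|z^j-\Pi_0z^j\|\Big).
\end{equation}

The canonical interpolant commutes with the divergence and has error $O(h+\tau)$ on $H^1$ fields \cite{BBF}. Therefore $\mathrm{dist}(\sigma,\cC_{h,\tau})\le C(h+\tau)\|\sigma\|_{H^1}$ for $\sigma\in\cC\cap H^1$. In case (2), Lemma \ref{lem:H1} below bounds the right-hand side of \eqref{eq:galerkin} by $Ck^3(h+\tau)$, and we conclude by Theorem \ref{th:L2}.

For (1), choose $\bar m\in H^1_0(D^\circ;\R^d)$ with $\mathrm{div}_x\,\bar m=\rho_0-\rho_1$. Any $\sigma\in\cC$ is the sum of $((1-t)\rho_0+t\rho_1,\bar m)$ and an $L^2$ limit of smooth compactly supported divergence-free fields; see \cite[Chapter III]{Gal} for both facts. Interpolating these fields shows that $\mathrm{dist}(\sigma,\cC_{h,\tau})\to0$. So $z^k_{h,\tau}\to z^k$ for each fixed $k$, and Theorem \ref{th:Lp} applies.
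\end{proof}

\begin{remark}[Stability]
The theorem does not assert that the discrete minimizers converge strongly. It shows that a prescribed accuracy in norm is reached after a number of iterations which is the same for all sufficiently fine meshes. This includes Brezzi--Douglas--Marini momenta with piecewise constant dual variables, for which strong oscillations are reported in \cite{NT}. In case (2), oscillations of fixed size in $L^2$ are absent throughout the range $1\ll k\ll(h+\tau)^{-1/3}$. We do not claim that this range is optimal.
\end{remark}

\appendix

\section{Proof of Theorem \ref{th:L2}}

Reflecting $D$ across its sides, we obtain a flat torus $\T$ made of four copies of $D$. We extend $\rho$ and $a$ evenly, and reflect $m$ and $b$ as vectors. Both projections commute with this extension, so we may regard \eqref{eq:PS} as an iteration on $\Omega=[0,1]\times\T$. By \eqref{eq:lip} and density, we may assume that $z^0$ is smooth.

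For positive H\"older densities on a flat torus, the optimal map is unique and equals $x+\nabla_x\phi_0(x)$, where $\phi_0$ is periodic and $C^2$, and $I+\nabla_x^2\phi_0>0$ \cite{CE}. By uniqueness, the corresponding minimizer is symmetric, so it is the extension of $\sigma^*$. The maps $X_t$, $0\le t\le1$, are $C^1$ diffeomorphisms. Thus we have a saddle point on the torus with
\[
\sigma^*=\rho^*(1,v),\qquad q^*=(-|v|^2/2,v),\qquad c\le\rho^*\le C,\qquad v\text{ Lipschitz}.
\]
We define $g_k,g_k',\varepsilon_k$ with this saddle point, so that \eqref{eq:res} holds. We enlarge the set $\cN$ of Theorem \ref{th:Lp} so that \eqref{eq:N} holds as well.

\begin{lemma}\label{lem:H1}
We have $\|z^k\|_{H^1(\Omega)}\le Ck^2$ for $k\geq1$.
\end{lemma}

\begin{proof}
First let $\Delta$ be the increment under a spatial translation by $y$, and let $E_k=\|\Delta z^k\|_M$. Then $\Delta\mu^k\cdot\Delta q^k\ge0$, and $\Delta(\sigma^k-\bar\sigma)\in\cG^\perp$ for any $\bar\sigma\in\cC$. So \eqref{eq:step1} and \eqref{eq:energy} give
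\begin{equation}\label{eq:transl}
\|\Delta\sigma^k\|+\|\Delta p^k\|\le C(E_{k-1}+\|\Delta\bar\sigma\|),\qquad
E_k^2\le E_{k-1}^2+2\ip{\Delta p^k}{\Delta\bar\sigma}.
\end{equation}
Take for $\bar\sigma$ the linear interpolation of the data, with a time-independent gradient momentum. It belongs to $H^1$, so $E_k\le E_{k-1}+C|y|$. This yields $\|\nabla_x\sigma^k\|+\|\nabla_xp^k\|\le Ck$.

Write $p^k=(p^k_t,p^k_x)$. Since $\partial_t\rho^k=-\mathrm{div}_x\,m^k$ and $\partial_tp^k_x=\nabla_xp^k_t$, these two derivatives have norm at most $Ck$. Now let $\Delta$ be the increment under a time translation by $s$, with norms taken on $(0,1-s)\times\T$. Then $\|\Delta\rho^k\|+\|\Delta p^k_x\|\le Cks$, and \eqref{eq:step1} gives $\|\Delta m^k\|+\|\Delta p^k_t\|\le C(E_{k-1}+ks)$. Thus
\[
|\ip{\Delta p^k}{\Delta\sigma^k}|\le Cks\,(E_{k-1}+ks),
\]
and \eqref{eq:energy} gives $E_k\le E_{k-1}+Cks$. It follows that $\|\partial_t\sigma^k\|+\|\partial_tp^k\|\le Ck^2$. The bound on $q^k=p^{k+1}-(\sigma^{k+1}-\sigma^k)/\tau_1$ is a consequence of the others.
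\end{proof}

\begin{lemma}\label{lem:global}
The conclusion of Proposition \ref{prop:reg} holds with $U=[0,1]\times\T$.
\end{lemma}

\begin{proof}
We use \eqref{eq:transl} with $\bar\sigma=\sigma^*$. Let the subscripts $\pm$ denote translation by $\pm y$, and set $\varsigma^k=-a^k-|b^k|^2/2\ge0$. Then $g_k=\int\rho^*(\varsigma^k+|b^k-v|^2/2)$. Since $\ip{q^k}{\sigma^*}\le\cA(\sigma^*)=\cA(\sigma^*_\pm)$,
\[
\ip{\Delta q^k}{\Delta\sigma^*}\le\sum_\pm\big(\cA(\sigma^*_\pm)-\ip{q^k}{\sigma^*_\pm}\big)
=\sum_\pm\int\rho^*_\pm\Big(\varsigma^k+\frac{|b^k-v_\pm|^2}2\Big)\le C(g_k+|y|^2).
\]
By \eqref{eq:lin}, the sums of $q^k-p^k$ over consecutive indices telescope, so they are bounded in $H$. For $k>n$ we obtain
\[
E_k^2\le E_n^2+C\|\Delta\sigma^*\|+C\sum_{j>n}g_j+Ck|y|^2.
\]
Take $|y|\le\eta/\sqrt k$, let $k\to\infty$ and then $n\to\infty$. The first bound in \eqref{eq:transl} concludes the proof.
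\end{proof}

The next lemma excludes concentration, and it is the only place where $d=2$ is used. Its first step adapts to our setting the duality argument behind the Sobolev--Kantorovich inequalities of \cite{Led}.

\begin{lemma}\label{lem:L2}
We have $\|\sigma^k-\sigma^*\|\to0$ along $k\notin\cN$.
\end{lemma}

\begin{proof}
Fix $\eta>0$, set $r=\eta/\sqrt k$, and omit the index $k$ on the fields. Partition $\T$ into equal rectangles $Q_j$ of diameter at most $r$ and area at least $cr^2$, and let $\Pi$ be the average over these. By Lemma \ref{lem:global},
\begin{equation}\label{eq:Pi}
\limsup\|\sigma-\Pi\sigma\|\le C\eta.
\end{equation}

\emph{Step 1: the density.} Let $\lambda(s)=\lambda_0r^{-2}\exp((2\,\mathrm{Lip}\,v+1)s)$, with $\lambda_0$ to be chosen, and let $\Lambda=r^2\lambda(1)$. Fix $t$, and let $f_j$ be the average of $\varrho(t)$ over $Q_j$. Set
\[
S(t)=\sum_{f_j>\Lambda}f_j^2|Q_j|,\qquad
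\psi(s,x)=\max_{f_j>\Lambda}\big(2f_j-\lambda(s)|x-\zeta_j(s)|^2\big)_+.
\]
Here $\zeta_j$ is the integral curve of $v$ passing through the center of $Q_j$ at time $t$, distances are taken on $\T$, and an empty maximum is zero. We have $\psi(t)\ge f_j$ on $Q_j$ whenever $f_j>\Lambda$, so $\int\psi(t)\varrho(t)\ge S(t)$. Differentiation gives, almost everywhere,
\[
\partial_s\psi+v\cdot\nabla_x\psi\le-\frac{|\nabla_x\psi|^2}{4\lambda},\qquad|\partial_s\psi|\le C|\nabla_x\psi|.
\]
In particular $\nabla\psi\cdot\mu\le\lambda\varrho|b-v|^2$. In the plane, the function $(2f-\lambda|x|^2)_+$ has integral $2\pi f^2/\lambda$, and its gradient has squared norm $8\pi f^2$. Hence, for every $s$,
\[
\int_\T\psi(s)\le\frac{CS(t)}{\lambda_0},\qquad
\|\psi(s)\|_{L^\infty(\T)}+\|\nabla_x\psi(s)\|_{L^2(\T)}\le\frac{C\sqrt{S(t)}}r.
\]
We insert these bounds in the identity $\int\psi(t)\rho(t)=\int\psi(0)\rho_0+\int_0^t\!\int\nabla\psi\cdot\sigma$, and replace $\sigma$ by $\mu$ using \eqref{eq:res}. This gives
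\[
S(t)\le\frac{C\|\rho_0\|_{L^\infty}}{\lambda_0}S(t)+\frac{C\lambda_0\varepsilon_k^2}{r^2}
+\frac{C\sqrt{S(t)}}r\big(\varepsilon_k+\|\rho(t)-\varrho(t)\|_{L^2(\T)}\big).
\]
Choose $\lambda_0$ so that the first term is at most $S(t)/2$. Then $\int_0^1S\le C\varepsilon_k^2/r^2\to0$ by \eqref{eq:N}. Thus $\Pi\varrho$ is the sum of a function bounded by $\Lambda$ and of a function which tends to zero in $L^2$. By Theorem \ref{th:Lp}, $\Pi\varrho\to\rho^*$ in $L^1$, and therefore in $L^2$. Using \eqref{eq:res} and \eqref{eq:Pi}, and letting $\eta\to0$, we get $\rho\to\rho^*$ and $\varrho\to\rho^*$ in $L^2$.

\emph{Step 2: the momentum.} Divide $[0,1]$ into equal intervals $I$ of length comparable to $\eta/k^2$, and let $\Pi'$ be the average over the boxes $I\times Q_j$. By \eqref{eq:Pi} and Lemma \ref{lem:H1}, $\limsup\|m-\Pi'm\|\le C\eta$.

Let $0\le\chi\le1$ be a cutoff equal to one on $Q_j$ and supported within distance $r$ of it, with $\|\nabla_x\chi\|_{L^2(\T)}\le C$. The continuity equation gives $\int\chi\rho(t)\le C$ for all $t$. Hence $\int_{I\times Q_j}\varrho\le C|I|+C\varepsilon_kr|I|^{1/2}$. For large $k\notin\cN$ this yields
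\[
\Pi'\varrho\le Cr^{-2}+C\varepsilon_kr^{-1}|I|^{-1/2}\le C_\eta k.
\]
By the Cauchy--Schwarz inequality on each box,
\[
\|\Pi'(\varrho(b-v))\|^2\le\|\Pi'\varrho\|_{L^\infty}\int\varrho|b-v|^2\le C_\eta k\varepsilon_k^2\to0.
\]
The difference $m-m^*-\varrho(b-v)=(m-\varrho b)+(\varrho-\rho^*)v$ tends to zero in $L^2$. So $\Pi'm\to m^*$, and $\limsup\|m-m^*\|\le C\eta$. We conclude by letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:L2}]
It remains to remove the set $\cN$. We show that $z^k$ varies little over $o(k)$ iterations. Set $\hat\sigma^k=\sigma^k-\sigma^*$, $\hat q^k=q^k-q^*$ and $\xi^k=2\hat\sigma^k-\hat\sigma^{k-1}$. These sequences are bounded, and Lemma \ref{lem:L2} gives $\sum_{j\le3n}\|\hat\sigma^j\|=o(n)$.

Let $j,k\ge2$. We have $\hat q^k-\hat q^{k-1}=\tau_2\xi^k-\tau_2(\mu^k-\sigma^*)$. Since $\xi^k\in\cG^\perp$, and by \eqref{eq:normal},
\[
\ip{\hat q^j}{\xi^k}=-\frac1{\tau_1}\ip{\hat\sigma^{j+1}-\hat\sigma^j}{\xi^k},\qquad
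\ip{\hat q^j}{\mu^k-\sigma^*}\le g_k'+g_j.
\]
Take $k=j+l$ and sum over $n\le j<2n$. With $\Gamma(l)=\sum_j\ip{\hat\sigma^j}{\xi^{j+l}}$, a shift of the index and the summability of $g_j,g_k'$ give
\[
\sum_j\ip{\hat q^j}{\hat q^{j+l}-\hat q^{j+l-1}}\ge\frac{\tau_2}{\tau_1}\big(\Gamma(l)-\Gamma(l-1)\big)-C.
\]
We have $\Gamma(l)=o(n)$ uniformly in $l$. Summing over $1\le l\le L$, with $L\le n$, we get $\sum_j\ip{\hat q^j}{\hat q^{j+L}-\hat q^j}\ge-o(n)-CL$. Therefore
\[
\sum_j\|q^{j+L}-q^j\|^2=\sum_j\big(\|\hat q^{j+L}\|^2-\|\hat q^j\|^2\big)-2\sum_j\ip{\hat q^j}{\hat q^{j+L}-\hat q^j}\le o(n)+CL.
\]
Moreover $\sum_j\|\sigma^{j+L}-\sigma^j\|^2=o(n)$. By \eqref{eq:lip}, $\|z^{j+L}-z^j\|_M$ is nonincreasing in $j$, and so
\[
\|z^{k+L}-z^k\|^2\le o(1)+CL/n\qquad\text{for all }k\ge2n\text{ and }L\le n,
\]
where $o(1)$ refers to $n\to\infty$. Given $k$, take $n=\lfloor k/2\rfloor$, and let $L\ge0$ be the least integer with $k+L\notin\cN$. Since $\cN$ has density zero, $L=o(k)$. Hence $\|\sigma^{k+L}-\sigma^k\|\to0$, while $\sigma^{k+L}\to\sigma^*$ by Lemma \ref{lem:L2}.
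\end{proof}

\end{document}
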